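\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An $N/\log N$ Law for Flat Cauchy Likelihoods and Slow Convergence of the Improved Boosted DC Algorithm in Image Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The improved boosted DC algorithm (IBDCA) of Li, Qi and Zeng converges on the total variation (TV) model for Cauchy noise removal at a rate governed by a \L ojasiewicz exponent $\theta$, which their analysis leaves undetermined. We study how close to $1$ this exponent can be on $N$ pixels. The key result is that the largest order of contact between a Cauchy log-likelihood of $N$ observations and one of its tangent lines is $\Theta(N/\log N)$, which is less than a count of parameters suggests. For one-dimensional signals and for anisotropic TV, it follows that $\theta\le 1-(\frac12-o(1))(\log N)/N$ for all data. Conversely, let $N$ be large, and let the ratio of the fidelity weight to the noise scale be less than $4$ for signals, $8$ for anisotropic TV, or $4\sqrt2$ for isotropic TV, where images have at least four rows and columns. The last range contains the parameters of the original experiments. We prove that there are data of amplitude $O(\log N)$ and a strict local minimizer to which IBDCA with bounded steps converges, from an open set of initial points, like $k^{-\Theta((\log N)/N)}$. In these parameter ranges, this determines the order of the worst-case rate exponent for signals and for anisotropic TV. For isotropic images we prove only the lower bound on the error.
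\end{abstract}

\section{Introduction}

This paper concerns the difference of convex (DC) program
\begin{equation}\label{eq:model}
\min_{u\in\R^N}\ E(u):=\TV(u)+\Psi(u),\qquad
\Psi(u):=\frac{\mu}{2}\sum_{j=1}^N\log\bigl(\gamma^2+(u_j-f_j)^2\bigr),
\end{equation}
where $f$ is an image with $N$ pixels corrupted by Cauchy noise of scale $\gamma>0$, the weight $\mu$ is positive, and $\TV$ is a discrete total variation \cite{SDZ,MDHY}. For $c>\mu/\gamma^2$ we have $E=G-H$ with strongly convex components
\begin{equation}\label{eq:dc}
G(u)=\TV(u)+\frac c2\|u\|^2,\qquad H(u)=\frac c2\|u\|^2-\Psi(u).
\end{equation}

The standard method for such programs is the DC algorithm (DCA) \cite{PL}. Its boosted version adds a line search along the DCA direction when $G$ is smooth \cite{AFV,AV}, and a non-monotone search is available when it is not \cite{FSS}. Recently, Li, Qi and Zeng \cite{LQZ} introduced a monotone method for non-smooth $G$, the improved boosted DC algorithm (IBDCA), and applied it to \eqref{eq:model}. For bounded step sizes they obtained convergence to a critical point $u^*$, with a rate of the type found in \cite{AB}. If the \L ojasiewicz exponent $\theta$ at $u^*$ is at most $1/2$, the rate is at least linear. Otherwise
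\begin{equation}\label{eq:rate}
\|u^k-u^*\|=O\bigl(k^{-(1-\theta)/(2\theta-1)}\bigr).
\end{equation}
The existence of $\theta<1$ comes from subanalyticity \cite{BDL}, which gives no value for it.

One may hope to improve \eqref{eq:rate} by computing $\theta$. Many structured non-convex models have exponent $1/2$ \cite{LP}. For general polynomials, on the other hand, $1-\theta$ can be exponentially small in the dimension \cite{Kol}, and the known general bounds are of that size \cite{DK}. Worst-case examples for DCA and boosted DCA have been given over general classes of functions \cite{GT,AKT}, but they say nothing about a fixed model in which only the data vary. We know of no published estimate of $\theta$ for \eqref{eq:model}.

Our aim is to find out how far \eqref{eq:rate} can be improved for this model. On a region where the image is constant, the fidelity term is, after scaling, the negative Cauchy log-likelihood
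\[
\ell_X(t)=\sum_{x\in X}\log\bigl(1+(t-x)^2\bigr)
\]
of a sample $X$. Let $Q(N)$ be the largest order to which the difference between $\ell_X$ and a tangent line can vanish when $1\le|X|\le N$. The likelihood equation is algebraic (see, e.g., \cite{Ree}), and its degree gives $Q(N)\le 2N+1$. Counting parameters suggests that $Q(N)$ is about $N$. We prove that in fact
\begin{equation}\label{eq:law}
\Bigl(\frac1{120}-o(1)\Bigr)\frac N{\log N}\le Q(N)\le\bigl(2+o(1)\bigr)\frac N{\log N}.
\end{equation}
This has two consequences for IBDCA with bounded steps.
\begin{enumerate}
\item For signals and for anisotropic TV, $\|u^k-u^*\|=O(k^{-1/(Q(N)-2)})$ for all data and parameters (Theorem~\ref{thm:upper}).
\item For large $N$ and $\mu/\gamma$ below an explicit constant, there are data and an open set of initial points for which $\|u^k-u^*\|$ is of exact order $k^{-1/(q-2)}$, with $q\sim N/(120\log N)$ (Theorem~\ref{thm:main}). This also holds for the isotropic model with the parameters of \cite{LQZ}.
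\end{enumerate}
Thus \eqref{eq:rate} is attained in the application of \cite{LQZ}, and no power rate there is valid for all image sizes.

Some of our tools come from quadrature theory. Making $\ell_X$ flat is an equal-weight quadrature problem. The connection between such problems and small fields of equal point charges appears in the work of Korevaar and Meyers \cite{KM}. Our existence proof uses a variant of Kane's criterion for designs \cite{Kan}, proved by a Brouwer argument in the manner of Bondarenko, Radchenko and Viazovska \cite{BRV}. Combining that criterion with a Bernstein inequality is also an established idea \cite{Kan,GP}. What is particular to the Cauchy likelihood is that the nodes lie on two tangent circles and the quadrature must reproduce the value at the point of tangency. The estimates at this point, Propositions~\ref{prop:mass} and~\ref{prop:harnack}, produce the logarithm in \eqref{eq:law}.

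Section~\ref{sec:pre} collects classical facts and our assumptions. Section~\ref{sec:flat} proves \eqref{eq:law}. Section~\ref{sec:KL} converts flatness into convergence rates, and Section~\ref{sec:image} constructs the slow images. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones, $\ii$ for the imaginary unit, and $\Var_I F$ for the variation of a function $F$ on an interval $I$. Logarithms are natural.

\subsection{Basic concepts and classical results}

The pixels form an $N_1\times N_2$ grid with $N=N_1N_2\ge2$. Let $(\nabla u)_j\in\R^2$ be the vector of forward differences at pixel $j$, where a difference leaving the grid is zero. The anisotropic and isotropic total variations are
\[
\TV_1(u)=\sum_j\|(\nabla u)_j\|_1=\sum_{\{j,l\}\text{ edge}}|u_j-u_l|,
\qquad \TV_2(u)=\sum_j\|(\nabla u)_j\|_2 .
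\]
They satisfy $\TV_1\le\sqrt2\,\TV_2$, and they coincide for \emph{signals}, that is, for $N_1=1$. Both are norms on $\one^\perp$. The model in \cite{LQZ} uses $\TV_2$. In either case $E$ is coercive and $\partial E=\partial\TV+\nabla\Psi$. A point $u^*$ is critical if $0\in\partial E(u^*)$.

\begin{definition}
The \emph{\L ojasiewicz exponent} of $E$ at a critical point $u^*$ is the infimum of all $\theta\in(0,1)$ for which there is $C>0$ with
\begin{equation}\label{eq:loj}
|E(u)-E(u^*)|^\theta\le C\dist(0,\partial E(u))\qquad\text{for all $u$ near $u^*$.}
\end{equation}
\end{definition}

\begin{definition}
A \emph{sample} is a finite non-empty multiset $X\subset\R$. Its \emph{order} $\ord X$ is the least $k\ge2$ with $\ell_X^{(k)}(0)\ne0$. We set $Q(N)=\max\{\ord X:|X|\le N\}$.
\end{definition}

For example, $X=\{-1,1\}$ gives $\ell_X(t)=\log(4+t^4)$, so $Q(N)\ge4$ for $N\ge2$.

We use the Schwarz lemma, the maximum principle for bounded harmonic and holomorphic functions on strips and half-strips, and the following facts. See \cite[Chapter X]{Zyg} for the first and \cite{Ran} for the next two. The last is a standard form of Brouwer's theorem.

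\begin{proposition}\label{prop:classical}
The following statements hold.
\begin{enumerate}
\item A trigonometric polynomial $T$ of degree at most $q$ satisfies $\int_0^{2\pi}|T'|\le q\int_0^{2\pi}|T|$.
\item (Harnack.) If $h\ge0$ is harmonic in the unit disc, then $\frac35h(0)\le h(\zeta)\le\frac53h(0)$ for $|\zeta|\le\frac14$. If $h\ge0$ is harmonic in the upper half-plane, then $h(\ii s)\ge h(\ii)/s$ for $s\ge1$.
\item If $\varphi$ is bounded and holomorphic on a closed half-plane, then $\log|\varphi|$ is at most the Poisson integral of its boundary values.
\item A continuous map $\Phi$ from the closed unit ball of $\R^r$ to $\R^r$ has a zero if $\langle\Phi(a),a\rangle>0$ whenever $\|a\|=1$.
\end{enumerate}
\end{proposition}

\subsection{Assumptions}

Given $u^k$, the DCA point $y^k$ is the minimizer of $G-\langle\nabla H(u^k),\cdot\rangle$. It is characterized by
\begin{equation}\label{eq:opt}
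c(u^k-y^k)-\nabla\Psi(u^k)\in\partial\TV(y^k).
\end{equation}
We put $d^k=y^k-u^k$.

\begin{assumption}\label{ass:alg}
We have $\rho:=c-\mu/\gamma^2>0$, and there is $\bar\lambda\ge1$ such that for all $k$
\[
u^{k+1}=u^k+\lambda_kd^k,\qquad 1\le\lambda_k\le\bar\lambda,\qquad E(u^{k+1})\le E(y^k).
\]
\end{assumption}

The second assumption is needed only for the examples in Section~\ref{sec:image}.

\begin{assumption}\label{ass:par}
One of the following holds:
\begin{enumerate}
\item[(a)] $N_1=1$ and $\mu/\gamma<4$;
\item[(b)] $\TV=\TV_1$, $N_1,N_2\ge4$ and $\mu/\gamma<8$;
\item[(c)] $\TV=\TV_2$, $N_1,N_2\ge4$ and $\mu/\gamma<4\sqrt2$.
\end{enumerate}
\end{assumption}

\begin{remark}
IBDCA accepts a step $\lambda_k>1$ only if it passes an Armijo test and gives $E(u^{k+1})\le E(y^k)$. Otherwise it takes $\lambda_k=1$. Hence Assumption~\ref{ass:alg} covers DCA, and it covers IBDCA under the step bound of \cite[Section 4]{LQZ}, whatever its other line search parameters are. A run that stops is continued as a constant sequence. The experiments in \cite{LQZ} use $\bar\lambda=10$ and $(\mu,\gamma)=(15,3)$ or $(20,5)$. Both pairs satisfy Assumption~\ref{ass:par}(c).
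\end{remark}

Under Assumption~\ref{ass:alg} we have
\begin{equation}\label{eq:descent}
E(y^k)\le E(u^k)-\rho\|d^k\|^2,\qquad \dist(0,\partial E(y^k))\le2c\|d^k\|.
\end{equation}
The first inequality is the usual DCA estimate for $\rho$-strongly convex components \cite[Section 3.2]{LQZ}. The second follows from \eqref{eq:opt}, because $\nabla\Psi$ is Lipschitz with constant $\mu/\gamma^2<c$.

\section{Flat Points of the Cauchy Log-Likelihood}\label{sec:flat}

We prove the two halves of \eqref{eq:law} in turn.

\subsection{An upper bound on the order}

The idea is that a sample of order about $m$ must have density at least about $m/4$ near the origin, and that it must keep this density over a length proportional to $\log m$.

In this subsection $X$ is a sample with $\ord X=m+1$ and $n:=|X|\le m^2$. We take $m$ large, and $o(1)$ refers to $m\to\infty$, uniformly in $X$. Define
\[
R(z)=\sum_{x\in X}\Bigl(\frac1{z-x-\ii}+\frac1{z-x+\ii}\Bigr)-\ell_X'(0),
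\qquad P(s)=\sum_{x\in X}\frac{s}{x^2+s^2}\quad(s>0).
\]
On the real line $R=\ell_X'-\ell_X'(0)$, so $R$ has a zero of order $m$ at $0$. For $0<s<1$,
\begin{equation}\label{eq:imR}
\im R(\ii(1-s))=P(s)-P(2-s),\qquad \im R(\ii(1+s))=-P(s)-P(2+s).
\end{equation}

\begin{proposition}\label{prop:strip}
Let $b=1-1/m$. For $z=t+\ii v$ with $|v|<b$,
\begin{equation}\label{eq:strip}
|R(z)|\le3m^3\Bigl|\tanh\frac{\pi z}{4b}\Bigr|^m,
\qquad
\Bigl|\tanh\frac{\pi z}{4b}\Bigr|\le\exp\Bigl(-\frac{\cos(\pi v/2b)}{\cosh(\pi t/2b)}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Since $|\ell_X'(0)|\le n$, we have $|R|\le2nm+n\le3m^3$ in the strip $|v|<b$. The function $\tanh(\pi z/4b)$ maps this strip conformally onto the unit disc and fixes $0$. The Schwarz lemma gives the first inequality. With $\omega=\cos(\pi v/2b)/\cosh(\pi t/2b)\in(0,1]$, the second follows from $|\tanh(\pi z/4b)|^2=(1-\omega)/(1+\omega)\le e^{-2\omega}$.
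\end{proof}

\begin{proposition}\label{prop:density}
For $s=m^{-1/4}$ we have $P(2-s)\ge(1-o(1))\pi m/4$.
\end{proposition}

\begin{proof}
Put $\eta=m^{-1/2}$ and $z_0=\ii(1+s)$. Since
\[
0=\ell_X''(0)=\sum_{x\in X}\frac{2(1-x^2)}{(1+x^2)^2},
\]
some $x\in X$ has $|x|\le1$. By \eqref{eq:imR}, $|R(z_0)|\ge P(2+s)\ge3/10$.

Consider the half-plane $\im z\ge1-\eta$ and the product
\[
B(z)=\prod_{x\in X}\frac{z-x-\ii}{z-x-\ii(1-2\eta)}.
\]
On the boundary line $|B|=1$, and $RB$ is bounded and holomorphic on the half-plane. Moreover,
\[
-\log|B(z_0)|=\frac12\sum_{x\in X}\log\frac{x^2+(s+2\eta)^2}{x^2+s^2}
\le2\eta\Bigl(1+\frac\eta s\Bigr)P(s).
\]
We have $\cos(\pi(1-\eta)/2b)=(1+o(1))\pi\eta/2$. Hence, on the boundary line, \eqref{eq:strip} gives
\[
\log|R(t+\ii(1-\eta))|\le\log(3m^3)-(1-o(1))\frac{\pi m\eta}{2\cosh(\pi t/2b)} .
\]
The Poisson kernel of $z_0$ has width $s+\eta\to0$, so the Poisson integral of $1/\cosh(\pi t/2b)$ tends to $1$. Proposition~\ref{prop:classical}(3), applied to $RB$, now yields
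\[
\log\frac3{10}\le2\eta\Bigl(1+\frac\eta s\Bigr)P(s)+\log(3m^3)-(1-o(1))\frac{\pi m\eta}2 .
\]
As $\eta/s\to0$ and $m\eta=\sqrt m$, we obtain $P(s)\ge(1-o(1))\pi m/4$. Finally, \eqref{eq:imR} and \eqref{eq:strip} give
\[
|P(s)-P(2-s)|\le3m^3\exp\bigl(-(1-o(1))\pi ms/2\bigr)=o(1).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mass}
Let $L=\frac{2b}\pi\log(m/\log^2m)$. Then $L\,P(1+v)\le n+o(1)$, uniformly for $v\ge0$.
\end{proposition}

\begin{proof}
For real $t$ we have $|\tanh(\pi t/4b)|\le|t|$. Also $\cosh(\pi L/2b)\le m/\log^2m$. Thus \eqref{eq:strip} gives
\begin{equation}\label{eq:tiny}
|R(t)/t|\le3m^3\exp\bigl(-\tfrac12\log^2m\bigr)\qquad(|t|\le L).
\end{equation}
On the closed upper half-plane define
\[
W(z)=\frac{\ell_X'(0)}2+\sum_{x\in X}\frac1{x-\ii-z},\qquad S(z)=\sqrt{z^2-L^2},
\]
with the branch for which $S(z)/z\to1$ at infinity. For real $t$ we have $\re W(t)=-R(t)/2$ and $\im W(t)>0$. Furthermore $\im W(\ii v)=P(1+v)$, $W(0)=\ii P(1)$ and $S(0)=\ii L$. Therefore the singularity at $0$ of
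\[
K(z)=\frac{W(z)S(z)+LP(1)}z-\frac{\ell_X'(0)}2
\]
is removable. The function $K$ is holomorphic in the upper half-plane and continuous on its closure, and $K(z)=(LP(1)-n)/z+O(|z|^{-2})$ at infinity. Cauchy's theorem on large half-discs gives
\begin{equation}\label{eq:intK}
\frac1\pi\int_\R\im K(t)\,dt=n-LP(1).
\end{equation}

For $|t|>L$ the ratio $S(t)/t$ is positive, so $\im K(t)>0$. For $|t|<L$ we have $S(t)=\ii\sqrt{L^2-t^2}$, so $|\im K(t)|\le L|R(t)/t|$. By \eqref{eq:tiny}, the negative part of $\im K$ has integral $o(1)$. For $v>0$, the Poisson formula and \eqref{eq:intK} then give
\[
\sqrt{L^2+v^2}\,P(1+v)-LP(1)=v\im K(\ii v)
=\frac1\pi\int_\R\frac{v^2\im K(t)}{t^2+v^2}\,dt\le n-LP(1)+o(1).
\]
This proves the claim for $v>0$. The case $v=0$ follows by continuity.
\end{proof}

\begin{theorem}\label{thm:Qupper}
As $N\to\infty$, $Q(N)\le(2+o(1))N/\log N$.
\end{theorem}

\begin{proof}
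Let $|X|\le N$ and $\ord X=m+1$. We may assume $m\ge N/\log N$. Then $|X|\le m^2$ for large $N$, and $\log m\ge(1-o(1))\log N$. Propositions~\ref{prop:density} and~\ref{prop:mass}, with $v=1-s$, give
\[
N\ge(1-o(1))\,\frac{\pi m}4\cdot\frac2\pi\log m\ge\Bigl(\frac12-o(1)\Bigr)m\log N.\qedhere
\]
\end{proof}

\subsection{Samples of high order}

The next statement is a variant of Kane's criterion \cite{Kan}. We include a short proof.

\begin{proposition}\label{prop:design}
Let $I$ be a compact interval of positive length, $\Gamma:I\to\R^r$ a $C^1$ curve, $\tau\in\R^r$ and $n\ge1$ an integer. Put $F_a=\langle a,\Gamma\rangle$. If
\begin{equation}\label{eq:kane}
n\max_IF_a-\Var_IF_a>\langle a,\tau\rangle\qquad\text{whenever }\|a\|=1,
\end{equation}
then there are $x_1,\dots,x_n\in I$ with $\sum_{k=1}^n\Gamma(x_k)=\tau$.
\end{proposition}

\begin{proof}
Fix $\beta>0$. For $\|a\|\le1$, let $\nu_a$ be the probability measure on $I$ with density proportional to $e^{\beta F_a}$, and let $x_k(a)$ be its $k/n$-quantile, $0\le k\le n$. The density is positive, so $x_k(a)$ is continuous in $a$. Set $\Phi(a)=\sum_{k=1}^n\Gamma(x_k(a))-\tau$.

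The value $F_a(x_k(a))$ differs from the $\nu_a$-average of $F_a$ over $[x_{k-1}(a),x_k(a)]$ by at most the variation of $F_a$ on that interval. Hence
\[
\langle\Phi(a),a\rangle\ge n\int F_a\,d\nu_a-\Var_IF_a-\langle a,\tau\rangle .
\]
The function $J(\beta)=\log\bigl(|I|^{-1}\int_Ie^{\beta F_a}\bigr)$ is convex and vanishes at $0$, so $\int F_a\,d\nu_a=J'(\beta)\ge J(\beta)/\beta$. The functions $F_a$ have a common Lipschitz constant, so $J(\beta)/\beta\to\max_IF_a$ uniformly in $a$ as $\beta\to\infty$. By compactness, \eqref{eq:kane} holds with a uniform margin. For large $\beta$ we therefore have $\langle\Phi(a),a\rangle>0$ on the unit sphere, and Proposition~\ref{prop:classical}(4) applies.
\end{proof}

The map $z\mapsto1/z$ sends $\{\im z\ge1\}\cup\{\infty\}$ onto the closed disc $\mathcal D$ with centre $-\ii/2$ and radius $1/2$. It sends $2\ii$ to the centre and $\infty$ to the boundary point $0$, where $\mathcal D$ touches $-\mathcal D$. The following estimate compares the values at these two points of a polynomial whose real part is non-negative on both discs.

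\begin{proposition}\label{prop:harnack}
Let $q$ be a sufficiently large even integer. Let $p$ be an even real polynomial of degree at most $q$ with $p(0)=1$, and put $\varphi(z)=p(1/z)$. If $\re\varphi\ge0$ on the line $\im z=1$, then
\[
\varphi(2\ii)\le7\log q,\qquad\text{and}\qquad \re\varphi(z)>0\quad\text{for }|z|\ge4\log q.
\]
\end{proposition}

\begin{proof}
The number $A=\varphi(2\ii)$ is real because $p$ is even and real. By the minimum principle $\re p\ge0$ on $\mathcal D$. Thus $A\ge0$ and, by evenness, $\re\varphi\ge0$ for $|\im z|\ge1$.

Write $p((\zeta-\ii)/2)=A+\sum_{j=1}^qa_j\zeta^j$. On $|\zeta|=1$ the real part is non-negative, has mean $A$, and has Fourier coefficients $a_j/2$ for $j\ge1$. Hence $|a_j|\le2A$, and $|\varphi|\le3qA$ for $|\im z|\ge1$.

The function $\varphi(z)\tanh^q(\pi z/4)$ is bounded and holomorphic on the strip $|\im z|\le1$, and $|\tanh(\pi z/4)|=1$ on its boundary. So this function is bounded by $3qA$ on the strip. Let $t_1=\frac2\pi\log q$ and
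\[
\Sigma=\{t+\ii v:\ t\ge t_1,\ |v|\le1\}.
\]
On $\Sigma$ we have $|e^{-\pi z/2}|\le1/q$, so $|\tanh(\pi z/4)|^{-q}\le\bigl(\frac{q+1}{q-1}\bigr)^q\le9$. Therefore $|\varphi|\le27qA$ on $\Sigma$. Since $\cos1>1/2$, the bounded harmonic function
\[
\re\varphi(t+\ii v)+54qA\,e^{t_1-t}\cos v
\]
is non-negative on the boundary of $\Sigma$, and hence on $\Sigma$.

Put $\Lambda=2\log q$ and $\delta=54e\,q^{2/\pi-1}$. A point of the strip with $|z|\ge\Lambda$ has $|t|\ge\Lambda-1\ge t_1$. Using evenness, we conclude that
\[
\re\varphi(z)+\delta A\ge0\qquad\text{for all }|z|\ge\Lambda .
\]
The left side is a harmonic function of $(\Lambda/z)^2$ on the unit disc, with value $1+\delta A$ at the centre. By Harnack's inequality,
\begin{equation}\label{eq:harn}
\tfrac35(1+\delta A)\le\re\varphi(z)+\delta A\le\tfrac53(1+\delta A)\qquad(|z|\ge2\Lambda).
\end{equation}
Harnack's inequality in the half-plane $\im z>1$ gives $\varphi(2\Lambda\ii)\ge A/(2\Lambda)$. Thus $A\le\frac{20}3(1+\delta A)\log q$. Since $\delta\log q\to0$, we get $A\le7\log q$ for large $q$. Then $\delta A\to0$, and the second claim follows from the left inequality in \eqref{eq:harn}.
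\end{proof}

\begin{theorem}\label{thm:Qlower}
Let $q$ be a sufficiently large even integer and let $N\ge120\,q\log q$. There is a sample $X\subset[-4\log q,4\log q]$ with $|X|=N$ such that
\[
\ell_X(t)=\ell_X(0)+a_0t^q+O(t^{q+2})\qquad\text{for some }a_0>0 .
\]
It consists of pairs $\pm x$, one of which is $\pm(2-\sqrt3)$, together with the point $0$ if $N$ is odd.
\end{theorem}

\begin{proof}
Let $r=q/2$, $I=[0,4\log q]$ and $\Gamma(x)=\bigl(\re(x+\ii)^{-2j}\bigr)_{j=1}^r$. For a unit vector $a\in\R^r$ put $p_a(w)=\sum_{j=1}^ra_jw^{2j}$. Then $F_a(x)=\re p_a(1/(x+\ii))$ is even and tends to $0$ at infinity. Let $M_a=\sup_\R F_a\ge0$.

For any $M>0$ with $M\ge M_a$, Proposition~\ref{prop:harnack} applies to $1-p_a/M$. It shows that on the circle $\partial\mathcal D$, the function $M-\re p_a$ is a non-negative trigonometric polynomial of degree at most $q$ with mean at most $7M\log q$. If $M_a$ were $0$, letting $M\to0$ would give $\re p_a=0$ on the circle and hence $p_a=0$. So $M_a>0$, and we take $M=M_a$.

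The second claim of Proposition~\ref{prop:harnack} gives $F_a(x)<M_a$ for $|x|\ge4\log q$. The supremum is attained, so $M_a=\max_IF_a$. As $x$ runs through $\R$, the point $1/(x+\ii)$ runs once through $\partial\mathcal D\setminus\{0\}$. Proposition~\ref{prop:classical}(1) and evenness therefore give
\[
\Var_{[0,\infty)}F_a\le7\pi q(\log q)M_a\le22\,q(\log q)M_a .
\]
Since $F_a(\infty)=0$, the same number bounds $\sup_\R|F_a|$.

Let $\bar x=2-\sqrt3$, $n=\lfloor N/2\rfloor-1\ge56\,q\log q$, and let $\iota\in\{0,1\}$ be the parity of $N$. With $e_r$ the last coordinate vector and $\varepsilon>0$, set
\[
\tau=-\Gamma(\bar x)-\tfrac\iota2\Gamma(0)-\varepsilon e_r .
\]
Then
\[
n\max_IF_a-\Var_IF_a\ge34\,q(\log q)M_a,\qquad
\langle a,\tau\rangle\le33\,q(\log q)M_a+\varepsilon .
\]
The continuous function $M_a$ has a positive minimum on the unit sphere, so \eqref{eq:kane} holds for small $\varepsilon$. Take $x_1,\dots,x_n$ from Proposition~\ref{prop:design}. Let $X$ consist of $\pm x_1,\dots,\pm x_n$, $\pm\bar x$ and $\iota$ copies of $0$. Then $|X|=N$ and $\sum_{x\in X}\Gamma(x)=-2\varepsilon e_r$.

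For $|t|<1$ we have
\[
\log\bigl(1+(t-x)^2\bigr)=\log(1+x^2)-\sum_{k\ge1}\frac{2t^k}k\re(x+\ii)^{-k}.
\]
Summing over $X$, the odd terms cancel by symmetry and the even terms of degree $2,\dots,q-2$ vanish. The coefficient of $t^q$ is $a_0=4\varepsilon/q$.
\end{proof}

Theorems~\ref{thm:Qupper} and~\ref{thm:Qlower}, the latter with $q=2\lfloor N/(240\log N)\rfloor$, prove \eqref{eq:law}.

\section{Convergence Rates Based on the Kurdyka--\L ojasiewicz Inequality}\label{sec:KL}

We first show that $Q(N)$ controls the exponent at every critical point when the total variation is piecewise linear. The passage from the exponent to the rate is the standard one \cite{AB,LQZ}, and we include it for completeness.

\begin{theorem}\label{thm:upper}
Let $\TV=\TV_1$, which includes the case of signals, and let $\mu,\gamma>0$ and $f\in\R^N$ be arbitrary. At every critical point, \eqref{eq:loj} holds with
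\[
\theta=1-\frac1{Q(N)}\le1-\Bigl(\frac12-o(1)\Bigr)\frac{\log N}N .
\]
Every sequence satisfying Assumption~\ref{ass:alg} converges to a critical point $u^*$, and
\[
\|u^k-u^*\|=O\bigl(k^{-1/(Q(N)-2)}\bigr)\qquad(k\to\infty).
\]
\end{theorem}

\begin{proof}
Write $Q=Q(N)$ and fix a critical point $u^*$. Let $u$ be so close to $u^*$ that $u_j^*>u_l^*$ implies $u_j>u_l$. Partition the pixels into the level sets $Z$ of $u$. Both $u$ and $u^*$ are constant on each $Z$, with values $t_Z$ and $t_Z^*$. Define
\[
e_Z(t)=n_Zt+\frac\mu2\sum_{j\in Z}\log\bigl(\gamma^2+(t-f_j)^2\bigr),\qquad
n_Z=\sum_{\substack{\{j,l\}\text{ edge}\\ j\in Z,\ l\notin Z}}\operatorname{sign}(u_j-u_l).
\]
On every edge, $|u_j^*-u_l^*|=\operatorname{sign}(u_j-u_l)(u_j^*-u_l^*)$. Hence
\[
E(u)-E(u^*)=\sum_Z\bigl(e_Z(t_Z)-e_Z(t_Z^*)\bigr).
\]
If $\xi\in\partial E(u)$, then $\sum_{j\in Z}\xi_j=e_Z'(t_Z)$, because the contributions of the edges inside $Z$ cancel.

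The function $e_Z-e_Z(t_Z^*)$ vanishes at $t_Z^*$ to some order $\nu$. Either $\nu=1$, or $\nu$ is the order of the sample $\{(f_j-t_Z^*)/\gamma:j\in Z\}$. In both cases $\nu\le Q$, so $\nu\theta\ge\nu-1$. Consequently
\[
|e_Z(t)-e_Z(t_Z^*)|^\theta\le C|e_Z'(t)|\qquad\text{for $t$ near $t_Z^*$.}
\]
Only finitely many pairs $(Z,n_Z)$ can occur, so the constant and the neighbourhood can be chosen independently of $u$. By subadditivity of $s\mapsto s^\theta$,
\[
|E(u)-E(u^*)|^\theta\le C\sum_Z|e_Z'(t_Z)|\le C\sqrt N\,\|\xi\|.
\]
This is \eqref{eq:loj}. The estimate of $\theta$ is Theorem~\ref{thm:Qupper}.

Now let Assumption~\ref{ass:alg} hold. By \eqref{eq:descent} and coercivity, $E(y^k)$ decreases to a limit $E^*$, we have $d^k\to0$, and the cluster points of $(y^k)$ form a compact set of critical points with value $E^*$. Put $\Delta_k=E(y^k)-E^*$. Covering the cluster set by finitely many neighbourhoods on which \eqref{eq:loj} holds, we get $\Delta_k^\theta\le C\|d^k\|$ for large $k$. Thus, for some $C'>0$,
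\[
\Delta_k-\Delta_{k+1}\ge\rho\|d^{k+1}\|^2\ge C'\Delta_{k+1}^{2\theta}.
\]
If some $\Delta_k$ is zero, the sequence is eventually constant. Otherwise, considering separately the cases $\Delta_{k+1}\ge\Delta_k/2$ and $\Delta_{k+1}<\Delta_k/2$ shows that $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}$ is eventually bounded below by a positive constant. So $\Delta_k=O(k^{-Q/(Q-2)})$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=k+1}^{2k}\|u^{j+1}-u^j\|\le\bar\lambda\,(k\Delta_k/\rho)^{1/2}=O\bigl(k^{-1/(Q-2)}\bigr).
\]
Summing over dyadic blocks proves convergence and the rate.
\end{proof}

In the other direction, we compute the exact rate at a constant minimizer that is sharp in all non-constant directions. The acceptance test $E(u^{k+1})\le E(y^k)$ of IBDCA keeps the iterates very close to the line of constant images, on which $E$ is flat.

\begin{theorem}\label{thm:slow}
Let $\TV$ be $\TV_1$ or $\TV_2$. Suppose that for some $\sigma<1$
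\begin{equation}\label{eq:cert}
|\langle\nabla\Psi(0),v\rangle|\le\sigma\,\TV(v)\qquad\text{for all }v\in\R^N .
\end{equation}
Suppose also that $e(t):=E(t\one)-E(0)=at^q+O(t^{q+1})$, with $a>0$ and $q\ge4$ even. Then the following hold.
\begin{enumerate}
\item The point $0$ is a strict local minimizer of $E$, with \L ojasiewicz exponent exactly $1-1/q$.
\item Given $c$ and $\bar\lambda$, there is $\bar t>0$ such that every sequence satisfying Assumption~\ref{ass:alg} and starting in the open set
\[
U=\{t\one+v:\ 0<t<\bar t,\ v\perp\one,\ \|v\|<t^q\}
\]
satisfies, as $k\to\infty$,
\begin{equation}\label{eq:exact}
\|u^k\|\sim\sqrt N\,\Bigl(\frac{q(q-2)a}{cN}\sum_{j<k}\lambda_j\Bigr)^{-1/(q-2)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\sigma'\in(\sigma,1)$. Since $\TV$ is a norm on $\one^\perp$, there is a ball $\mathcal B$ centred at $0$ such that
\begin{equation}\label{eq:near}
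|\langle\nabla\Psi(u),w\rangle|\le\sigma'\TV(w),\qquad
|\langle cu-\nabla\Psi(u),w\rangle|\le\sigma'\TV(w)
\end{equation}
for all $u\in\mathcal B$ and $w\perp\one$. Write $u=t\one+v\in\mathcal B$ with $v\perp\one$. Integrating the first bound along the segment from $t\one$ to $u$ gives
\begin{equation}\label{eq:sharp}
E(u)-E(0)\ge e(t)+(1-\sigma')\TV(v).
\end{equation}
So $0$ is a strict local minimizer.

At any constant image,
\begin{equation}\label{eq:subd}
\partial\TV(t\one)=\{\xi\perp\one:\ \langle\xi,w\rangle\le\TV(w)\text{ for all }w\perp\one\}.
\end{equation}
By \eqref{eq:near}, this set contains the projection of $-\nabla\Psi(t\one)$ onto $\one^\perp$. Hence $\dist(0,\partial E(t\one))=|e'(t)|/\sqrt N$. If instead $v\ne0$, every $\xi\in\partial E(u)$ satisfies $\langle\xi,v\rangle\ge(1-\sigma')\TV(v)$, so $\|\xi\|$ is bounded below by a positive constant. Therefore \eqref{eq:loj} holds at $0$ exactly when $\theta\ge1-1/q$. This proves the first assertion.

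For the second, take $\bar t$ small and let $u^k=t_k\one+v^k\in U$. Put
\[
s_k=t_k-\frac{\langle\nabla\Psi(u^k),\one\rangle}{cN}.
\]
By \eqref{eq:near} and \eqref{eq:subd}, the point $s_k\one$ satisfies \eqref{eq:opt}. So $y^k=s_k\one$. We have $\langle\nabla\Psi(u^k),\one\rangle=e'(t_k)+O(\|v^k\|)$ and $\|v^k\|<t_k^q$. With $\kappa=qa/(cN)$ it follows that
\begin{equation}\label{eq:rec}
t_{k+1}=t_k-\lambda_k\kappa\,t_k^{q-1}\bigl(1+O(t_k)\bigr),\qquad v^{k+1}=(1-\lambda_k)v^k .
\end{equation}
Since $1\le\lambda_k\le\bar\lambda$, a small enough $\bar t$ ensures that $t_k/2\le t_{k+1}\le s_k<t_k$ and $u^{k+1}\in\mathcal B$. The condition $E(u^{k+1})\le E(y^k)$ and \eqref{eq:sharp} now give
\[
(1-\sigma')\TV(v^{k+1})\le e(s_k)-e(t_{k+1})=O\bigl(t_k^{2q-2}\bigr).
\]
As $2q-2>q$, this implies $\|v^{k+1}\|<t_{k+1}^q$ when $\bar t$ is small. Thus the sequence stays in $U$.

By \eqref{eq:rec}, $t_k$ decreases to $0$ and
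\[
t_{k+1}^{2-q}-t_k^{2-q}=(q-2)\kappa\lambda_k\bigl(1+O(t_k)\bigr).
\]
Summing, and using $\|u^k\|\sim\sqrt N\,t_k$, we obtain \eqref{eq:exact}.
\end{proof}

\section{Application in Image Restoration}\label{sec:image}

It remains to place the sample of Theorem~\ref{thm:Qlower} on the grid so that \eqref{eq:cert} holds. In this section $\mu$ and $\gamma$ are fixed, $N$ is large,
\begin{equation}\label{eq:q}
q=2\Bigl\lfloor\frac N{240\log N}\Bigr\rfloor,
\end{equation}
and $X$ is the sample of size $N$ and order $q$ given by Theorem~\ref{thm:Qlower}.

\subsection{Arranging the observations}

\begin{proposition}\label{prop:layout}
Under Assumption~\ref{ass:par}, if $N$ is large enough in terms of $\mu/\gamma$, the numbers $\gamma x$, $x\in X$, can be assigned to the pixels so that the resulting data $f$ satisfy \eqref{eq:cert}.
\end{proposition}

\begin{proof}
A pixel with datum $\gamma x$ contributes to $-\nabla\Psi(0)$ the entry
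\[
\chi(x)=\frac\mu\gamma\cdot\frac x{1+x^2}.
\]
The function $\chi$ is odd, $|\chi|\le\mu/(2\gamma)$, and $\chi(2-\sqrt3)=\mu/(4\gamma)$.

In case (a), put $-(2-\sqrt3)$ first and $2-\sqrt3$ last. Between them list the other pairs, each in the order $x,-x$ with $x\ge0$, and then the unpaired $0$ if there is one. All partial sums of the entries $\chi$ lie in $[-\mu/(4\gamma),\mu/(4\gamma)]$, and the total is zero. Summation by parts gives \eqref{eq:cert} with $\sigma=\mu/(4\gamma)$.

In cases (b) and (c), fix $\eta>0$. Call a point $x\in X$ \emph{heavy} if $|\chi(x)|>\eta$ and \emph{light} otherwise. Proposition~\ref{prop:mass} applies with $m=q-1$, since $N\le m^2$. It gives
\[
\sum_{x\in X}\chi(x)^2\le(\mu/\gamma)^2P(1)=O(N/\log N).
\]
So there are $o(N)$ heavy pairs. The grid contains $\lfloor N_1/4\rfloor\lfloor N_2/4\rfloor\ge N/49$ disjoint $4\times4$ blocks, and for large $N$ each heavy pair can be given its own block.

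Place the two members of a heavy pair at positions $(2,2)$ and $(3,3)$ of its block. These pixels are joined inside the block by four edge-disjoint paths, namely
\[
(2,2),(3,2),(3,3)\qquad\text{and}\qquad(2,2),(2,1),(3,1),(4,1),(4,2),(4,3),(3,3),
\]
and their mirror images in the diagonal. Hence the difference of $v$ between the two pixels is at most one quarter of the sum of $|v_j-v_l|$ over the edges of the block. Altogether the heavy pairs contribute at most $\frac\mu{8\gamma}\TV_1(v)$ to $|\langle\nabla\Psi(0),v\rangle|$.

Next take a path in the grid that visits every pixel once. Fill the unoccupied pixels in this order with the light points, pair after pair. The partial sums of the light entries along the path have modulus at most $\eta$, and their total is zero. By summation by parts they contribute at most $\eta\TV_1(v)$. Therefore
\[
|\langle\nabla\Psi(0),v\rangle|\le\Bigl(\frac\mu{8\gamma}+\eta\Bigr)\TV_1(v)
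\le\sqrt2\Bigl(\frac\mu{8\gamma}+\eta\Bigr)\TV_2(v).
\]
For small $\eta$ this gives \eqref{eq:cert} in both cases.
\end{proof}

\subsection{The lower bound for IBDCA}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:par} hold, let $N$ be large enough in terms of $\mu/\gamma$, and let $q$ be given by \eqref{eq:q}. There are data $f\in\R^N$ with $\|f\|_\infty\le4\gamma\log N$ for which the following hold.
\begin{enumerate}
\item The image $u^*=0$ is a strict local minimizer of \eqref{eq:model}, with \L ojasiewicz exponent
\[
\theta=1-\frac1q=1-(120+o(1))\frac{\log N}N .
\]
\item For every $c>\mu/\gamma^2$ and $\bar\lambda\ge1$, there are constants $C_1,C_2>0$ and a non-empty open set of initial points from which every sequence satisfying Assumption~\ref{ass:alg} obeys
\[
C_1k^{-1/(q-2)}\le\|u^k-u^*\|\le C_2k^{-1/(q-2)}\qquad\text{for all large }k .
\]
\end{enumerate}
\end{theorem}

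\begin{proof}
Take $f$ from Proposition~\ref{prop:layout}. Then \eqref{eq:cert} holds, and by Theorem~\ref{thm:Qlower},
\[
E(t\one)-E(0)=\frac\mu2\bigl(\ell_X(t/\gamma)-\ell_X(0)\bigr)=\frac{\mu a_0}{2\gamma^q}\,t^q+O(t^{q+2}).
\]
Apply Theorem~\ref{thm:slow}, and use $k\le\sum_{j<k}\lambda_j\le\bar\lambda k$.
\end{proof}

\begin{remark}
For $\theta=1-1/q$ we have $(1-\theta)/(2\theta-1)=1/(q-2)$, so these images attain \eqref{eq:rate}. Fix the grid and the parameters, and let $r^*$ be the supremum of the exponents $r$ such that $\|u^k-u^*\|=O(k^{-r})$ for all data and all runs of IBDCA with steps at most $\bar\lambda$. Under Assumption~\ref{ass:par}(a) or (b), Theorems~\ref{thm:upper} and~\ref{thm:main} give
\[
\Bigl(\frac12-o(1)\Bigr)\frac{\log N}N\le r^*\le(120+o(1))\frac{\log N}N .
\]
Under Assumption~\ref{ass:par}(c) the right inequality holds.
\end{remark}

\begin{remark}
Formula \eqref{eq:exact} also measures the benefit of boosting on these images. After the same large number of iterations, the error of DCA exceeds that of IBDCA by a factor of asymptotically at most $\bar\lambda^{1/(q-2)}$. For fixed $\bar\lambda$ this is $1+O((\log N)/N)$. Adding a constant to $f$ and to the iterates moves the example to any gray level.
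\end{remark}

\section{Conclusion}\label{sec:end}

The largest order of a flat point of a Cauchy log-likelihood with $N$ observations is $\Theta(N/\log N)$. For signals and anisotropic images in the parameter ranges of Assumption~\ref{ass:par}, the worst-case rate exponent of IBDCA with bounded steps is therefore of order $(\log N)/N$. For the isotropic model with the parameters of \cite{LQZ}, it is at most of this order. In particular, the convergence theorem for that model cannot be strengthened to linear convergence, or to any power rate independent of the image size.

The results are asymptotic and concern the worst case. The slow data are real numbers obtained from a fixed point theorem, so they do not conflict with the fast convergence observed on test images. Three questions remain open. We have not matched the constants in \eqref{eq:law}. We have not shown that the flat minimizer can be made global. Finally, the proof of Theorem~\ref{thm:upper} uses the piecewise linearity of $\TV_1$, and we do not know whether isotropic images allow exponents still closer to $1$.

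\begin{thebibliography}{99}

\bibitem{AKT} H. Abbaszadehpeivasti, E. de Klerk, A. Taylor: On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569 (2025)

\bibitem{AFV} F.J. Arag\'on Artacho, R.M.T. Fleming, P.T. Vuong: Accelerating the DC algorithm for smooth functions. Math. Program. 169, 95--118 (2018)

\bibitem{AV} F.J. Arag\'on Artacho, P.T. Vuong: The boosted difference of convex functions algorithm for nonsmooth functions. SIAM J. Optim. 30, 980--1006 (2020)

\bibitem{AB} H. Attouch, J. Bolte: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5--16 (2009)

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis: The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 1205--1223 (2007)

\bibitem{BRV} A. Bondarenko, D. Radchenko, M. Viazovska: Optimal asymptotic bounds for spherical designs. Ann. of Math. 178, 443--452 (2013)

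\bibitem{DK} D. D'Acunto, K. Kurdyka: Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math. 87, 51--61 (2005)

\bibitem{FSS} O.P. Ferreira, E.M. Santos, J.C.O. Souza: A boosted DC algorithm for non-differentiable DC components with non-monotone line search. arXiv:2111.01290 (2021)

\bibitem{GP} S. Gilboa, R. Peled: Chebyshev-type quadratures for doubling weights. Constr. Approx. 45, 193--216 (2017)

\bibitem{GT} S. Gratton, Ph.L. Toint: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970 (2026)

\bibitem{Kan} D.M. Kane: Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. Amer. Math. Soc. 367, 6387--6414 (2015)

\bibitem{Kol} J. Koll\'ar: An effective \L ojasiewicz inequality for real polynomials. Period. Math. Hungar. 38, 213--221 (1999)

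\bibitem{KM} J. Korevaar, J.L.H. Meyers: Spherical Faraday cage for the case of equal point charges and Chebyshev-type quadrature on the sphere. Integral Transforms Spec. Funct. 1, 105--117 (1993)

\bibitem{LP} G. Li, T.K. Pong: Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199--1232 (2018)

\bibitem{LQZ} Z. Li, T. Qi, T. Zeng: An improved boosted DC algorithm for nonsmooth functions with applications in image recovery. arXiv:2602.04237 (2026)

\bibitem{MDHY} J.-J. Mei, Y. Dong, T.-Z. Huang, W. Yin: Cauchy noise removal by nonconvex ADMM with convergence guarantees. J. Sci. Comput. 74, 743--766 (2018)

\bibitem{PL} T. Pham Dinh, H.A. Le Thi: Convex analysis approach to d.c. programming: theory, algorithms and applications. Acta Math. Vietnam. 22, 289--355 (1997)

\bibitem{Ran} T. Ransford: Potential Theory in the Complex Plane. Cambridge University Press (1995)

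\bibitem{Ree} J.A. Reeds: Asymptotic number of roots of Cauchy location likelihood equations. Ann. Statist. 13, 775--784 (1985)

\bibitem{SDZ} F. Sciacchitano, Y. Dong, T. Zeng: Variational approach for restoring blurred images with Cauchy noise. SIAM J. Imaging Sci. 8, 1894--1922 (2015)

\bibitem{Zyg} A. Zygmund: Trigonometric Series, Vol. II, 2nd edn. Cambridge University Press (1959)

\end{thebibliography}

\end{document}
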